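# Universal Critical Scaling in Bounded-Degree Antiferromagnetic Two-Spin Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does hardness set in at the same rate at every computational phase transition? For the hard-core model at distance $\delta$ above uniqueness, Ju, Liu and Yin identified $n\delta^2$ as the governing scale at fixed degree. We establish this scale for every antiferromagnetic two-spin system, including the Ising model. At fixed maximum degree and small $\delta>0$, the worst-case mixing time of Glauber dynamics is $\exp\{\Theta(n\delta^2)\}$ up to polynomial factors.

We also give a randomized reduction from SAT instances of length $s$ to a constant number of sampling or counting queries with $n\delta^2=s\log^{O(1)}s$. It preserves every fixed power saving at all distances $\delta=\Theta(n^{-a})$ with $0<a<1/2$. This is new even for the hard-core model.

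With more spins the law fails. At any continuous antiferromagnetic transition with one unstable direction and a spin compatible with all others, our lower bounds hold at scale $n\delta^{r/(r-1)}$, where $r\ge2$ is the order of the transition. Two-spin systems always have $r=2$, while at large degree $q$ spins can realize $r=q$.

## 1. Introduction

How much of the passage from easy to hard depends on the model? Antiferromagnetic two-spin systems are the natural class in which to ask, because their computational threshold is known exactly.

A *spin system* $\mathcal S=(B,w)$ on a finite set $\Omega$ consists of a symmetric nonnegative matrix $B$ and a positive vector $w$. On an $n$-vertex graph $G$, a configuration $X\in\Omega^V$ has weight $\prod_vw_{X_v}\prod_{uv\in E}B_{X_uX_v}$. The total weight is $Z_G$, and normalizing gives the Gibbs distribution.

An *antiferromagnetic two-spin system* has $\Omega=\{0,1\}$ and
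$$B_{00}=\gamma>0,\quad B_{01}=1,\quad B_{11}=\beta\ge0,\quad \beta\gamma<1,\quad w=(1,\lambda).$$
On a tree, log odds satisfy $y=\log\lambda+\sum_i g(y_i)$, summed over children, where
$$g(y)=\log\frac{\beta e^y+1}{e^y+\gamma},\qquad h(y):=-g'(y)=\frac{(1-\beta\gamma)e^y}{(\beta e^y+1)(e^y+\gamma)}.$$
Let $\hat y_b$ solve $y=\log\lambda+bg(y)$, and put $a_b=bh(\hat y_b)$. For maximum degree $d$, the distance from uniqueness is
$$\delta=\max_{1\le b\le d-1}a_b-1 .$$
For the hard-core model near its threshold, $\delta$ is comparable to $\lambda/\lambda_c(d)-1$. For the zero-field Ising model, $\delta=(d-1)\frac{1-\beta}{1+\beta}-1$.

Approximate counting takes polynomial time at fixed $\delta<0$ [Wei06, SST14, LLY13]. It is intractable at fixed $\delta>0$ unless $\mathsf{NP}=\mathsf{RP}$ [Sly10, SS14, GŠV16].

Ju, Liu and Yin [JLY26] studied the hard-core model when $\delta$ vanishes with $n$. They determined the exponential scale of Glauber mixing and reduced SAT to sampling and counting at that scale. Their reduction repeats $\exp\{O(1+m\delta)\}$ times on a source instance of size $m$, so it preserves power savings only for some distances. They asked whether this loss can be removed, and whether their results extend to other antiferromagnetic two-spin systems [JLY26, Section 9]. We answer both questions affirmatively.

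### 1.1. Main results

Fix $d\ge3$ and a compact set $\mathcal K$ of antiferromagnetic triples $(\beta,\gamma,\lambda)$ on which $\beta$ is either always zero or always positive. The positive constants $c,C,\delta_0$ depend only on these choices. Input graphs are simple, with $n\ge2$ vertices and maximum degree at most $d$. Write $\delta_+=\max\{\delta,0\}$.

**Glauber dynamics.**

**Theorem 1.1 (Mixing across the transition).** Let $\mathcal S\in\mathcal K$.

1. On every graph and under every feasible pinning, Glauber dynamics has mixing time at most $n^C\exp\{Cn\delta_+^2\}$.
2. If $0<\delta\le\delta_0$, then for every $n$ there is a bipartite graph on which its mixing time is at least $c\exp\{cn\delta^2\}$. The same bound holds for every chain with this stationary law that changes at most $cn\sqrt\delta$ spins per step.

Thus, for $0\le\delta\le\delta_0$, worst-case mixing is polynomial exactly when $\delta=O(\sqrt{\log n/n})$. By self-reduction [JVV86], randomized counting with relative error $\varepsilon$ takes time $\mathrm{poly}(n/\varepsilon)\exp\{Cn\delta_+^2\}$.

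**A reduction from SAT with constantly many queries.** Let $(\mathcal S_n)$ be a sequence of systems with rational entries computable in time $\mathrm{poly}(n)$. Let $\Lambda_n\to\infty$ satisfy $\Lambda_{2n}=O(\Lambda_n)$. An *oracle at scale $\Lambda_n$* does one of the following for $\mathcal S_n$ on $n$-vertex graphs:

- it samples within total variation distance $1/10$; or
- it approximates $Z_G$ within a factor $e^{o(\Lambda_n)}$, with probability at least $2/3$.

**Theorem 1.2 (Reduction from SAT).** Suppose $\mathcal S_n\in\mathcal K$, $0<\delta_n\le\delta_0$, and $\Lambda_n=n\delta_n^2$ satisfy these conditions. Given an oracle at scale $\Lambda_n$, SAT on inputs of length $s$ can be decided with bounded error using $O(1)$ queries and $\mathrm{poly}(n)$ further time. All queries have one size $n$, with $\Lambda_n=s\log^{O(1)}s$.

When $\delta_n=\Theta(n^{-a})$ with $0<a<1/2$, this $n$ is polynomial in $s$. The following is then immediate.

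**Corollary 1.3.** Suppose $\delta_n=\Theta(n^{-a})$ with $0<a<1/2$, and fix $0<\xi<1$. An oracle running in time $\mathrm{poly}(n)\exp\{O((n\delta_n^2)^{1-\xi})\}$ gives a randomized SAT algorithm running in time $\exp\{s^{1-\xi}\log^{O(1)}s\}$. A polynomial-time oracle gives $\mathsf{NP}=\mathsf{RP}$.

For the hard-core model, the first conclusion was known for $a\ge\xi/(1+2\xi)$ [JLY26, Theorem 1.6].

**Other critical exponents.** Put $D=d-1$. For a general system, the $D$-ary tree recursion is $x\mapsto w\cdot(Bx)^D$, taken entrywise and up to scaling.

**Definition 1.4.** A system $\mathcal S_0$ is a *simple critical point* for degree $d$ if the following hold.

1. Some state $0$ has $B_{0s}>0$ for all $s$.
2. On the $D$-ary tree, the root marginal converges to a fixed point $\hat x$ as the depth grows, uniformly over boundary conditions.
3. The Markov kernel $P(s,t)\propto B_{st}\hat x_t$ has $-1/D$ as a simple eigenvalue. Its other nontrivial eigenvalues have modulus less than $1/D$.

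For a nearby system $\mathcal S$ with the same zero entries, the fixed point and this eigenvalue continue analytically. Write the eigenvalue as $-(1+\delta)/D$. Lemma 5.2 attaches to $\mathcal S_0$ an integer $r\ge2$, its *order*. When $\delta>0$ and $\|\mathcal S-\mathcal S_0\|=O(\delta)$, the recursion has a two-cycle of amplitude $\Theta(\delta^{1/(2r-2)})$.

Fix $M>0$. Call such an $\mathcal S$ *admissible* if it is sufficiently close to $\mathcal S_0$, has $\delta>0$, and either $r=2$ or $\|\mathcal S-\mathcal S_0\|\le M\delta$. Constants may now depend on $\mathcal S_0$ and $M$.

**Theorem 1.5 (Lower bounds at every order).** Let $\mathcal S_0$ be a simple critical point of order $r$, and put $\nu=r/(r-1)$. For admissible systems, Theorem 1.1(2) and Theorem 1.2 hold with $n\delta^\nu$ in place of $n\delta^2$, and with step size $cn\delta^{(\nu-1)/2}$.

Moreover, for every $q\ge3$ and all sufficiently large $d$, some $q$-state system is a simple critical point of order $q$.

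For example, take spins $\{-1,0,1\}$, $B_{st}=1-st$, $w=(p/2,1-p,p/2)$ and $d=6$. The tree uniqueness threshold is $p=1/5$, and the order is $3$. This system is already hard at $\delta=n^{-0.6}$, where the two-spin systems of Theorem 1.1 mix rapidly.

Theorem 1.5 gives lower bounds only. With more than two spins, tree uniqueness need not control general graphs [Sly08].

### 1.2. Related work

**Algorithms near uniqueness.** Polynomial mixing at criticality was proved for the hard-core and Ising models in [CCYZ25], improved for the hard-core model in [CJ25], and extended to further two-spin systems in [CJMYZ26].

Our upper bound follows the route of [JLY26], from cubic contraction to marginal response to covariance. It uses the potential of [LLY13], field localization [CFYZ21, CE22], and the edge tilting of [CJMYZ26]. The added ingredient is Lemma 4.1, which extends a hard-core inequality of [JLY26] to all antiferromagnetic two-spin systems. In the hard-core case, [JLY26] also gives explicit polynomial factors, degree-uniform upper bounds, and hardness on regular graphs. We do not recover those refinements.

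**Phase gadgets.** Random bipartite gadgets come from [DFJ02, MWW09, Sly10]. The connections we use, and the norm argument in Lemma 5.1(b), come from [GŠV15]. When $r=2$, our gadget dimensions are those of [JLY26].

The new step is how gadgets are composed. Sly's argument controls a gadget under every terminal assignment, while [JLY26] computes moments of the whole composite graph. We control a single gadget in mean square and compose its copies with the local lemma.

**Critical windows.** Galanis, Štefankovič and Vigoda [GŠV26] located the window exponent $1/2$ for dense Ising models and asked about sparse models. Theorem 1.1 and Corollary 1.3 give this exponent for the antiferromagnetic Ising model at every fixed degree.

## 2. Proof outline

We state four propositions, proved in later sections, and deduce the lower bounds from them.

### 2.1. Covariance through criticality

For a two-spin system, define Boolean *features* $Y_i$ as follows. If $\beta=0$, they are the spins $X_v$. If $\beta>0$, they are the indicators $\mathbf 1\{X_u=1,X_v=0\}$ of oriented edges.

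**Proposition 2.1.** For $\mathcal S\in\mathcal K$ and every feasible pinning, $\|\mathrm{Cov}(Y)\|\le C(\sqrt n+n\delta_+)$ in operator norm. If $\delta<0$, then also $\|\mathrm{Cov}(Y)\|\le C/|\delta|$.

Revealing features at random moves the conditional law into uniqueness at constant speed. Integrating Proposition 2.1 along this path gives Theorem 1.1(1); see Section 4.

### 2.2. One gadget for all source graphs

**Construction 2.2.** Take a left and a right copy of $[N]$. Join them by $D$ independent uniform perfect matchings, and by the identity matching on the indices $i>3k$. The remaining $6k$ vertices are *terminals*. Divide them into three ports, each with $k$ terminals on each side.

Given a simple cubic graph $H$ on $m$ vertices, put a copy of this *same* gadget at every vertex. For each edge of $H$, match an unused port at one end to an unused port at the other, left to left and right to right. This gives a $d$-regular multigraph. Deleting duplicate edges gives the simple graph $G_H$.

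For a fixed state $s_*$ chosen in Section 5, let $N\rho$ be the number of left vertices of a gadget with spin $s_*$, minus the number on the right. The gadget's *phase* is $+$ if $\rho\ge0$, and $-$ otherwise.

For $\sigma\in\{\pm\}^{V(H)}$, let $Z_\sigma$ be the weight in $G_H$ of configurations with phases $\sigma$. Let $U_H(\sigma)$ count the edges of $H$ whose ends have equal signs.

**Proposition 2.3 (Phase weights).** There is $p_0>0$ such that for every $\eta>0$ there is $C_\eta$, and then for every $K\ge1$ there is $L$, with the following property. Let $\mathcal S$ be admissible, $k\le K\delta^{1-\nu}$, and $N\ge L\delta^{-\nu}$. There are numbers $A$ and $J\asymp k\delta^{\nu-1}$ for which the bounds
$$-C_\eta m\le\log Z_\sigma-Am+JU_H(\sigma)\le C_\eta m\tag{2.1}$$
hold as follows, simultaneously for all $H$ and $\sigma$. The upper bound holds with probability at least $1-\eta$. Both hold with probability at least $p_0-\eta$.

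Neither the probabilities nor $C_\eta$ depend on $m$ or $K$. This is what removes the repetitions.

**Proposition 2.4 (Bottleneck).** For admissible $\mathcal S$ and sufficiently large $N\delta^\nu$, some gadget with $k=0$ has the following properties after duplicates are deleted. Each phase has probability at least $c$, and
$$\Pr\big(|\rho|\le c\delta^{(\nu-1)/2}\big)\le C\exp\{-cN\delta^\nu\}.$$

**Proposition 2.5 (Orders).** An antiferromagnetic two-spin system with $a_b=1$ is a simple critical point of order $2$ for degree $b+1$. For every $q\ge3$ and all large $d$, there is a $q$-state simple critical point of order $q$.

### 2.3. The lower bounds

*Proof of Theorem 1.5.* The existence statement is Proposition 2.5.

For mixing, use Proposition 2.4 with $N=\lfloor n/2\rfloor$, adding an isolated vertex if necessary. A permitted step can leave the less likely phase only from the band in that proposition. The bottleneck bound [LP17, Theorem 7.4] gives the claim. When $n\delta^\nu$ is bounded, decrease $c$.

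For the reduction, write $U(H)=\min_\sigma U_H(\sigma)$. By (P5) below, it suffices to estimate $U(H)/m$ within $\varepsilon_0/3$. Taking six disjoint copies of $H$, we may assume $12\mid m$.

Put $R=\lceil10/p_0\rceil$ and $\eta=\min\{p_0/2,1/(20R)\}$. Choose $K$ much larger than $(1+C_\eta)/\varepsilon_0$, and then choose $L$. Double $n$ until $\Lambda_n$ exceeds a sufficiently large constant times $m$. The growth condition gives $\Lambda_n=O(m)$. Only constant-factor estimates of $\delta_n$ are needed, and these can be computed numerically in polynomial time.

Take $N=\lfloor n/(2m)\rfloor$ and $k\le K\delta_n^{1-\nu}$ within a constant factor of that bound, so that $J\ge cK$. Pad all queries to size $n$ with isolated vertices. Draw $R$ independent gadgets. With probability at least $0.9$, all satisfy the upper bound in (2.1) and at least one satisfies both bounds.

*Sampling.* For a gadget satisfying both bounds, the phase vectors with $U_H(\sigma)>U(H)+\varepsilon_0m/3$ have total probability at most
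$$2^m\exp\{2C_\eta m-J\varepsilon_0m/3\}\le1/10.$$
Sample once for each gadget and keep the best cut. This succeeds with probability at least $0.9\cdot0.8>2/3$.

*Counting.* Let $V(H)$ be the largest estimate of $\log Z_{G_H}$ over the $R$ gadgets, with the known padding factor removed. Amplify each estimate by a constant number of repetitions. Summing (2.1) over $\sigma$ gives
$$V(H)=Am-JU(H)+O((1+C_\eta)m).$$
Let $H_0$ and $H_1$ be $m$-vertex disjoint unions of copies of $K_{3,3}$ and $K_4$, respectively. Then $U(H_0)=0$ and $U(H_1)=m/2$, so
$$\frac{V(H_0)-V(H)}{2\,(V(H_0)-V(H_1))}=\frac{U(H)}m+O\!\left(\frac{1+C_\eta}J\right).$$
This has the required accuracy. ∎

*Proof of Theorems 1.1(2) and 1.2.* For each $b$, the set $\{a_b=1\}\cap\mathcal K$ is compact. It is empty for $b=1$, since $h<1$. By Proposition 2.5, finitely many neighborhoods cover these sets, in each of which Propositions 2.3 and 2.4 hold with $\nu=2$.

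Given $0<\delta\le\delta_0$, choose $b$ with $a_b-1\ge\delta/2$. For small $\delta_0$, the system lies in one of the neighborhoods for this $b$. Run the preceding proof with degree $b+1$, using constants valid for the whole finite cover. ∎

## 3. Preliminaries

We write $f\asymp g$ when $f/g$ lies between two positive constants. We use five known results.

**(P1) Self-avoiding-walk tree** [Wei06]. Consider a two-spin system with a feasible pinning and possibly nonuniform weights. The marginal of a vertex equals the root marginal of a finite tree with some pinned leaves. Tree nodes and edges inherit their weights from the graph. The tree and its pins do not depend on those weights, and nonroot nodes have at most $d-1$ children.

**(P2) Tensorization** [CLV21]. Consider a two-spin system as above on a bounded-degree graph. Suppose that, under all feasible pinnings, the covariance matrix of the spins has bounded norm and nonzero marginals are bounded below. Then, under every feasible pinning, every function $f$ satisfies
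$$\mathrm{Var}f\le C\sum_v\mathbb E\,\mathrm{Var}(f\mid X_{V\setminus\{v\}}).$$

**(P3) Local limit theorem** [BR76]; see also [JLY26, Lemma C.1]. Let $S_N$ be a sum of $N$ independent identically distributed vectors with covariance $\Sigma$. Suppose their support is a fixed finite set whose differences generate $\mathbb Z^e$, with atom probabilities bounded below. Uniformly for integer $v$ with $v-\mathbb ES_N=o(\sqrt N)$,
$$\Pr(S_N=v)=(1+o(1))(2\pi N)^{-e/2}(\det\Sigma)^{-1/2}.$$

**(P4) Two product inequalities.** Place independent random variables on the edges of a cubic graph with $m$ vertices. If $f_v\ge0$ depends only on the edges at $v$, then $\mathbb E\prod_vf_v\le\prod_v\|f_v\|_2$ [Fin92]. If an event $E_v$ depends only on those edges and has probability at least $9/10$, then $\Pr(\bigcap_vE_v)\ge(3/4)^m$. The latter is the Lovász local lemma [AS16, Lemma 5.1.1], since $\frac1{10}\le\frac14(\frac34)^3$.

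**(P5) The source problem** [JLY26, Theorem B.1], based on [Din07]. There are $\varepsilon_0>0$ and a polynomial-time map from formulas of length $s$ to pairs $(H,T)$, where $H$ is simple and cubic with $m=s\log^{O(1)}s$ vertices. The maximum cut is $T$ for satisfiable formulas and at most $T-\varepsilon_0m$ otherwise.

## 4. Marginal response and Glauber mixing

### 4.1. Cubic contraction

**Lemma 4.1.** Let $y_1,\dots,y_b\in[-\infty,\infty]$, and suppose $y=\log\lambda+\sum_ig(y_i)$ lies in a fixed compact interval. Then
$$\sum_i\sqrt{h(y)h(y_i)}\le\exp\{a_b-1-c(y-\hat y_b)^2\}.$$

*Proof.* Direct substitution gives $h=\tilde h\circ g$, where
$$\tilde h(z)=\frac{1+\beta\gamma-\gamma e^z-\beta e^{-z}}{1-\beta\gamma}$$
is concave. Differentiating gives $\tilde h'\circ g=-(\log h)'$. Also $(\log h)''<0$.

Put $S=\sum_ih(y_i)$. The tangent lines at the fixed point give
$$S\le a_b-(\log h)'(\hat y_b)(y-\hat y_b),$$
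$$\log h(y)\le\log h(\hat y_b)+(\log h)'(\hat y_b)(y-\hat y_b)-2c(y-\hat y_b)^2.$$
The linear terms cancel when we add these inequalities. By Cauchy–Schwarz and $S\le e^{S-1}$,
$$\Big(\sum_i\sqrt{h(y)h(y_i)}\Big)^2\le bh(y)e^{S-1}\le a_be^{a_b-1}e^{-2c(y-\hat y_b)^2}.$$
Finally, use $a_b\le e^{a_b-1}$. ∎

Measure log odds in the potential $\vartheta(y)=\int_0^y\sqrt h$, which is bi-Lipschitz on compact intervals. Consider two input vectors with finite outputs and the same infinite coordinates. Suppose their finite coordinates lie in a fixed compact interval and differ by at most $\Delta$ in potential.

Interpolate linearly in potential. By Lemma 4.1, the output satisfies
$$|\dot\vartheta|\,e^{c(\vartheta-\vartheta(\hat y_b))^2}\le e^{a_b-1}\Delta.$$
Integrating, its total displacement $\Delta'$ obeys
$$\Delta'+c\Delta'^3\le e^{a_b-1}\Delta.\tag{4.1}$$

**Lemma 4.2 (Response).** Multiply each vertex weight and each entry of each edge matrix by its own factor in $[e^{-\varepsilon},e^\varepsilon]$, where $\varepsilon\le1$. Under any feasible pinning, each marginal changes by at most $C(\sqrt{\delta_+}+\varepsilon^{1/3})$. If $\delta<0$, it changes by at most $C\varepsilon/|\delta|$.

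*Proof.* Use the common tree from (P1). Nodes with infinite log odds agree in the two systems, and all other log odds lie in a fixed compact interval.

If the children of a nonroot node differ by at most $\Delta$ in potential, the node differs by at most $\Delta'+C\varepsilon$, with $\Delta'$ as in (4.1). Take $\Delta=C'(\sqrt{\delta_+}+\varepsilon^{1/3})$ with $C'$ large. If $\Delta'+C\varepsilon>\Delta$, then $\Delta'\ge\Delta/2$, and (4.1) gives
$$c\Delta^3/8\le C\delta_+\Delta+C\varepsilon.$$
This is false for large $C'$. Thus the bound $\Delta$ propagates from the leaves.

If $\delta<0$, the bound $\Delta=C\varepsilon/(1-e^\delta)$ propagates as well. The final step at the root is Lipschitz. ∎

*Proof of Proposition 2.1.* A tilt by $\exp\{\sum_i\varepsilon_iY_i\}$ is a perturbation of the kind in Lemma 4.2. Each $\mathbb EY_i$ is a product of at most two conditional marginals, so it obeys the same response bounds. For $\delta<0$, differentiating at zero bounds the absolute row sums of $\mathrm{Cov}(Y)$ by $C/|\delta|$.

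In general, let $z$ have $\ell\ge1$ nonzero entries, all in $[-1,1]$, and put $S=\langle z,Y-\mathbb EY\rangle$. Integrating the response gives
$$\log\mathbb Ee^{\pm\varepsilon S}\le C\ell\varepsilon(\sqrt{\delta_+}+\varepsilon^{1/3}).$$
With $1/\varepsilon=\ell\sqrt{\delta_+}+\ell^{3/4}$, we get $\mathbb E\cosh(\varepsilon S)\le C$. Hence $\|S\|_2\le C/\varepsilon$.

Now sort the entries of a unit vector $z$ by decreasing magnitude. Those with ranks in $[2^i,2^{i+1})$ have magnitude at most $2^{-i/2}$. The triangle inequality gives
$$\|\langle z,Y-\mathbb EY\rangle\|_2\le C\sum_{2^i\le dn}\big(2^{i/2}\sqrt{\delta_+}+2^{i/4}\big)\le C\big(\sqrt{n\delta_+}+n^{1/4}\big).\qquad∎$$

### 4.2. Localization

Tilting by $\exp\{-t\sum_iY_i\}$ gives a system $\mathcal S_t$. Its parameters are $(0,\gamma,\lambda e^{-t})$ if $\beta=0$, and $(\beta e^t,\gamma e^t,\lambda)$ otherwise. Choose $t_0>0$ so that these systems are antiferromagnetic for all $\mathcal S\in\mathcal K$ and $|t|\le t_0$. The preceding estimates apply to this enlarged compact family.

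**Lemma 4.3.** Along this path,$\frac{d}{dt}\log a_b\le-c$ for every $b\le d-1$.

*Proof.* If $\beta=0$, then $\frac d{dt}\hat y_b=-1/(1+a_b)$ and $(\log h)'(\hat y_b)=1-h(\hat y_b)\ge c$.

Otherwise put $\theta=e^t\sqrt{\beta\gamma}$ and $v=y+\frac12\log(\beta/\gamma)$. In these coordinates,
$$h=\frac{1-\theta^2}{1+\theta^2+2\theta\cosh v},\qquad \hat v+b\int_0^{\hat v}h\,dv=\log\lambda+\frac{b+1}2\log\frac\beta\gamma.$$
The right side of the second equation does not depend on $t$, while $h$ decreases with $\theta$. Hence $|\hat v|$ is nondecreasing in $t$. It follows that $\frac d{dt}\log a_b\le\frac d{dt}\log(1-\theta^2)\le-c$. ∎

In particular, $\delta(\mathcal S_t)\le\delta_+-c_1t$ on $[0,t_0]$ for some $c_1>0$.

*Proof of Theorem 1.1(1).* From any state, the chain resets all unpinned spins to zero in $O(n)$ steps with probability at least $e^{-Cn}$. We may therefore assume $\delta\le c_1t_0/2$.

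Give the features independent rate-one exponential clocks. When a clock rings, reveal its feature if that feature equals one. The conditional law $\mu_t$ at time $t$ is a pinning of $\mathcal S_t$.

For any $f$, the quadratic variation of the martingale $\mu_t(f)$ gives
$$\frac d{dt}\mathbb E\,\mathrm{Var}_{\mu_t}f=-\mathbb E\sum_{i:\,\mu_t(Y_i)>0}\frac{\mathrm{Cov}_{\mu_t}(f,Y_i)^2}{\mu_t(Y_i)}.$$
The denominators are at least $c$, by bounded degree. The numerators sum to at most $\|\mathrm{Cov}_{\mu_t}(Y)\|\,\mathrm{Var}_{\mu_t}f$.

Use the first bound of Proposition 2.1 until $c_1t=\delta_++n^{-1/2}$, and the second afterwards. Their integral is $O(n\delta_+^2+\log n)$. Therefore
$$\mathrm{Var}_{\mu_0}f\le n^Ce^{Cn\delta_+^2}\,\mathbb E\,\mathrm{Var}_{\mu_{t_0}}f.$$

At time $t_0$, the distance below uniqueness is bounded away from zero. Lemma 4.2, applied to vertex tilts, bounds the covariance of the spins, so (P2) applies. Averaging its conclusion and using the law of total variance gives
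$$\mathbb E\,\mathrm{Var}_{\mu_{t_0}}f\le C\sum_v\mathbb E\,\mathrm{Var}_{\mu_0}(f\mid X_{V\setminus\{v\}}).$$
These two inequalities bound the relaxation time. Every feasible configuration has probability at least $e^{-Cn}$, so the mixing bound follows [LP17, Theorem 12.4]. ∎

## 5. The free energy near a simple critical point

Fix a simple critical point $\mathcal S_0$, and put $q=|\Omega|$. Replacing $B_{st}$ by $(w_sw_t)^{1/d}B_{st}$ and $w$ by $1$ changes no weight on a $d$-regular multigraph. It also preserves Definition 1.4 and $\delta$. We make this replacement in Sections 5 and 6.

Scale the fixed point of a nearby system so that $\hat x^{\mathsf T}B\hat x=1$. Then $P$ is reversible with respect to the probability vector $\pi=\hat x\cdot B\hat x$.

For $j\le4$ replicas, put $B_j=B^{\otimes j}$. A *type* is a pair $\tau=(\alpha,\alpha')$ of laws on $\Omega^j$. Positive vectors $(x,x')$ are a *tilt* for $\tau$ if the law proportional to $x_s(B_j)_{st}x'_t$ has marginals $\alpha,\alpha'$.

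Let $\tau_0=(\pi^{\otimes j},\pi^{\otimes j})$, computed at $\mathcal S_0$. The support of $B_j$ contains all pairs $(s,0)$ and $(0,t)$, so the derivative of the map from tilts to types is nondegenerate modulo scaling. Thus each type near $\tau_0$ has an analytic tilt, unique up to scaling. With $\mathsf H$ denoting entropy, define
$$\Phi_j(\tau)=d\big[\log x^{\mathsf T}B_jx'-\langle\alpha,\log x\rangle-\langle\alpha',\log x'\rangle\big]-D\big[\mathsf H(\alpha)+\mathsf H(\alpha')\big].$$

The tilt minimizes the first bracket. Hence, modulo constants,
$$\nabla_\alpha\Phi_j=D\log(B_jx')-\log x,\tag{5.1}$$
and symmetrically for $\alpha'$. Critical points therefore correspond to fixed points and two-cycles of the tree recursion.

At the symmetric fixed point, let $\psi$ be a normalized nontrivial eigenfunction of $P^{\otimes j}$, with eigenvalue $\theta$. Its values at the two ends of an edge have covariance matrix $\left(\begin{smallmatrix}1&\theta\\\theta&1\end{smallmatrix}\right)$. The first bracket has Hessian equal to minus the inverse of this matrix. Thus, in the normalized directions $\pi^{\otimes j}\cdot(\psi,\pm\psi)$, the Hessian of $\Phi_j$ has eigenvalues
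$$D-\frac d{1\pm\theta}.\tag{5.2}$$

Write $\tau^1,\dots,\tau^j$ for the single-replica marginals of $\tau$. Put $\kappa=\tau-\bigotimes_\ell\tau^\ell$, taking the product on each side.

**Lemma 5.1.**

(a) Near $\tau_0$ and $\mathcal S_0$, we have $\sum_\ell\Phi_1(\tau^\ell)-\Phi_j(\tau)\asymp|\kappa|^2$.

(b) At $\mathcal S_0$, the function $\Psi_j(\tau)=\sum_{s,t}(B_j)_{st}(\alpha_s\alpha'_t)^{D/d}$ has the unique global maximizer $\tau_0$. Moreover $\Phi_j\le d\log\Psi_j$, with equality at $\tau_0$.

*Proof.* (a) Product types have product tilts, so $\Phi_j$ is additive there. By (5.1), its gradient there vanishes in directions that preserve the single-replica marginals. At $\tau_0$, those directions have $|\theta|\le D^{-2}$. Equation (5.2) and continuity give uniform strict concavity in them.

(b) The function $u^{D/d}$ has infinite slope at zero. A maximizer therefore gives positive mass to the all-zero state on both sides, and then to every state.

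The Lagrange equations say that the recursion for $B_j$ exchanges $x=\alpha^{D/d}$ and $x'=\alpha'^{D/d}$. So $x$ is proportional to a root marginal on arbitrarily deep trees with fields at the leaves. Given the leaves, the replicas are independent. Definition 1.4(2) now forces $x\propto\hat x^{\otimes j}$, and likewise for $x'$.

Substituting $x=\alpha^{D/d}$ and $x'=\alpha'^{D/d}$ into the minimized bracket gives the inequality. At $\tau_0$ this pair is the tilt, so equality holds. ∎

At $\mathcal S_0$, the Hessian of $\Phi_1$ is negative semidefinite. Its kernel is spanned by $\pi\cdot(\psi,-\psi)$, where $\psi$ has eigenvalue $-1/D$. Choose $s_*$ with $\psi(s_*)\ne0$, and put $\rho=\alpha(s_*)-\alpha'(s_*)$.

Locally, $\Phi_1$ is uniformly strictly concave on level sets of $\rho$. Let $\bar\tau(\rho)$ be its maximizer on a level set. This is analytic in $\rho$ and $\mathcal S$.

**Lemma 5.2 (Two wells).** There is an integer $r\ge2$, depending only on $\mathcal S_0$, such that the following hold for admissible $\mathcal S$.

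(a) Near $\hat x$, the recursion has exactly one two-cycle $x_+,x_-$. The tilts $(x_\pm,x_\mp)$ have types $\tau_\pm=\bar\tau(\pm\phi)$, where $\phi^2\asymp\delta^{1/(r-1)}$. The amplitude of the cycle is $\asymp\phi$.

(b) Put $\Phi_*=\Phi_1(\tau_+)$ and
$$Q_1(\tau)=\delta(|\rho|-\phi)^2+|\tau-\bar\tau(\rho)|^2.$$
On a fixed neighborhood of $\tau_0$, we have $\Phi_*-\Phi_1\ge cQ_1$. Where $|\rho|\le2\phi$, also $\Phi_*-\Phi_1\le CQ_1$.

(c) Scale so that $x_\pm=\hat x+O(\phi)$ and $x_+^{\mathsf T}Bx_-=1$. Then
$$1-(x_+^{\mathsf T}Bx_+)(x_-^{\mathsf T}Bx_-)\asymp\phi^2.$$

*Proof.* Exchanging the two sides shows that $\Phi_1(\bar\tau(\rho))=\varphi(\rho^2)$ for an analytic $\varphi$. At $\mathcal S_0$ we have $\varphi'(0)=0$, and Lemma 5.1(b) gives $\varphi(u)<\varphi(0)$ for small $u>0$. Define $r$ by
$$\varphi(u)-\varphi(0)=-c_2u^r+O(u^{r+1}),\qquad c_2>0.$$

For nearby $\mathcal S$, the type $\bar\tau(0)$ is that of the symmetric fixed point. The quantity $2\varphi'(0)$ is the Schur complement in the Hessian of its restriction to $\rho=0$. By (5.2), one Hessian eigenvalue is $D\delta/(d+\delta)$, and the others are bounded away from zero and negative. Taking determinants gives $\varphi'(0)\asymp\delta$.

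With $\zeta=\|\mathcal S-\mathcal S_0\|$,
$$\varphi'(u)=\varphi'(0)+O(\zeta u)-rc_2u^{r-1}(1+O(u)),$$
$$\varphi''(u)=O(\zeta)-r(r-1)c_2u^{r-2}(1+O(u)).$$
If $r=2$, then $-\varphi''\asymp1$. If $r>2$, then $\zeta\le M\delta$. In that case every small positive zero of $\varphi'$ has order $\delta^{1/(r-1)}$, and $-\varphi''\asymp u^{r-2}$ at and above that order.

In both cases there is a unique zero $\phi^2\asymp\delta^{1/(r-1)}$. Moreover,
$$|\varphi'(u)|\asymp\delta\,|u/\phi^2-1|\quad(u\le4\phi^2),\qquad \varphi'(u)\le-c\delta\quad(u\ge4\phi^2).$$
Integration and strict concavity on level sets prove (b). Equation (5.1) identifies the two maxima with the unique local two-cycle.

The derivative of $\bar\tau$ at zero is close to the kernel direction. The corresponding derivative of the logarithmic tilt is close to a nonzero multiple of $(\psi,-\psi)$. Thus, as $\mathcal S\to\mathcal S_0$,
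$$x_\pm\propto\hat x\cdot(1\pm c_3\phi\psi+o(\phi)),\qquad c_3\ne0,$$
which completes (a).

Write these two representatives as $v\pm e$. Then $v^{\mathsf T}Bv=1+o(1)$, $v^{\mathsf T}Be=o(\phi)$, and $e^{\mathsf T}Be=-(1+o(1))c_3^2\phi^2/D$. Hence
$$(x_+^{\mathsf T}Bx_-)^2-(x_+^{\mathsf T}Bx_+)(x_-^{\mathsf T}Bx_-)=4\big[(v^{\mathsf T}Be)^2-(v^{\mathsf T}Bv)(e^{\mathsf T}Be)\big]\asymp\phi^2.$$
Rescaling proves (c). ∎

## 6. Gadget moments and composition

Assume $k\le K\delta^{1-\nu}$ and $N\ge L\delta^{-\nu}$. In this section, $o(1)$ tends to zero as $L\to\infty$ with $K$ fixed, uniformly in the other parameters. Constants do not depend on $K$ or $L$. Since $\phi^2\asymp\delta^{\nu-1}$ and $\nu\le2$,
$$\frac k{\sqrt N}+\frac{k\phi}{\sqrt{N\delta}}+\frac k{N\delta}\le\frac{CK}{\sqrt L}=o(1).\tag{6.1}$$

### 6.1. Moments of one gadget

Keep duplicate edges for now. Let $T_\pm(\mathbf s)$ be the gadget's weight in phase $\pm$ with terminal assignment $\mathbf s$. Define
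$$F_\pm(\mathbf s)=\frac{T_\pm(\mathbf s)}{\prod_{\text{left }i}x_\pm(s_i)\prod_{\text{right }i}x_\mp(s_i)}.$$
Call a product law on terminals *central* if each factor is within $C_0\phi$ of $\pi$. Fix $C_0$ large enough to allow the four factors proportional to $x_a\cdot Bx_b$, for $a,b\in\{\pm\}$. Put
$$\bar Z=\delta^{-1/2}e^{N\Phi_*}.$$

**Lemma 6.1.** Let $j\le4$, and fix signs $\sigma_1,\dots,\sigma_j$. Let $\mathbf s^1,\dots,\mathbf s^j$ be random terminal assignments, independent of the gadget. Suppose each has a central law, and their joint values are independent across terminals. Then
$$\mathbb E\prod_{\ell=1}^jF_{\sigma_\ell}(\mathbf s^\ell)=(1+o(1))\,\mathcal Z,\qquad\mathcal Z\asymp\bar Z^j,$$
where $\mathcal Z$ does not depend on the joint law of the assignments.

*Proof.* We sum over the empirical type $\tau$ of the $j$ replicas. Let $c_N(v)$ be the coefficient of the monomial $(x,x')^v$ in $(x^{\mathsf T}B_jx')^N$. For fixed terminal spins with count vector $e$, the expected weight at type $\tau$ is exactly
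$$c_{N-3k}(N\tau-e)\left[\frac{c_N(N\tau)}{\binom N{N\alpha}\binom N{N\alpha'}}\right]^D.\tag{6.2}$$
The first factor sums the identity matching over nonterminal spins. Each other factor averages one random matching. Write $W(\tau)$ for (6.2) with $k=0$ and $e=0$.

*Distant types.* Bound each coefficient by evaluating its polynomial at $x=(\alpha+\varepsilon)^{D/d}$ and $x'=(\alpha'+\varepsilon)^{D/d}$, for a small fixed $\varepsilon$. With Stirling's bounds, (6.2) is at most
$$N^Ce^{Ck}\,\Psi_j(\alpha+\varepsilon,\alpha'+\varepsilon)^{dN}.$$
Lemma 5.1(b), continuity and (6.1) show that types outside a fixed small neighborhood of $\tau_0$ contribute at most $e^{-cN}\bar Z^j$. This remains true after dividing by the terminal factors, which cost $e^{O(k)}$.

*Nearby types without terminals.* Inside the neighborhood, (P3) and Stirling's formula give
$$W(\tau)\asymp N^{-(q^j-1)}e^{N\Phi_j(\tau)}.$$
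Let $\mathcal Z$ be the sum of these weights over types with the prescribed phases. Put $Q=|\kappa|^2+\sum_\ell Q_1(\tau^\ell)$. By Lemmas 5.1(a) and 5.2(b), $j\Phi_*-\Phi_j\ge cQ$, with a matching upper bound when every $|\rho(\tau^\ell)|\le2\phi$.

The type lattice has spacing $1/N$ and dimension $2(q^j-1)$. Sum first over $\kappa$, then over each level set of $\rho$, and finally over the $j$ values of $\rho$. These are Gaussian sums. The last $j$ have width $(N\delta)^{-1/2}\le\phi/2$, and all others have width $N^{-1/2}$. We obtain
$$\mathcal Z\asymp\bar Z^j,\qquad\sum_\tau W(\tau)e^{c'NQ(\tau)}\le C\mathcal Z\tag{6.3}$$
for some $c'>0$, where the sum is over the same types.

*The terminals.* Let $(x,x')$ be the tilt of a nearby type $\tau$. The target $N\tau-e$ differs from $(N-3k)\tau$ by $O(k)=o(\sqrt N)$. Thus (P3) shows, uniformly in the terminal spins, that (6.2) equals
$$(1+o(1))\,W(\tau)\,(x,x')^e\,(x^{\mathsf T}B_jx')^{-3k}.$$

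Put $x_*=\bigotimes_\ell x_{\sigma_\ell}$ and $x'_*=\bigotimes_\ell x_{-\sigma_\ell}$. Let $\omega_i,\omega'_i$ be the joint laws at the $i$th left and right terminals. After dividing by the terminal factors and averaging, the multiplier of $W(\tau)$ is $(1+o(1))\exp\{\sum_{i\le3k}\chi_i(\tau)\}$, where
$$\chi_i(\tau)=\log\frac{\langle\omega_i,x/x_*\rangle\,\langle\omega'_i,x'/x'_*\rangle}{x^{\mathsf T}B_jx'}.$$

This function vanishes at $\bigotimes_\ell\tau_{\sigma_\ell}$ and has uniformly bounded first and second derivatives. Along product tilts, its first derivative there involves only differences between single-replica marginals of $(\omega_i,\omega'_i)$ and the types $\tau_{\sigma_\ell}$. These differences are $O(\phi)$.

Put $\Delta=\sum_\ell|\tau^\ell-\tau_{\sigma_\ell}|$, so that $\Delta\le C\sqrt{Q/\delta}$. Then
$$|\chi_i|\le C(|\kappa|+\phi\Delta+\Delta^2).$$
By (6.1), $\sum_i|\chi_i|\le o(1)(1+NQ)$. The exponential moment in (6.3) now shows that the average multiplier is $1+o(1)$. ∎

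### 6.2. Composing copies

*Proof of Proposition 2.3.* Let $\bar F_\pm$ be the average of $F_\pm$ over independent terminal spins with law $\pi$. Lemma 6.1 with independent assignments gives
$$\mathbb E\bar F_\pm\asymp\bar Z,\qquad\mathbb E[\bar F_+\bar F_-]\asymp\bar Z^2,\qquad\mathbb E[\bar F_+^2\bar F_-^2]\asymp\bar Z^4.$$
By the Paley–Zygmund inequality,
$$\bar F_+\bar F_-\ge c\bar Z^2\tag{6.4}$$
with probability at least a constant $p_0>0$.

For a central law $\omega$, expand $\mathbb E\,\mathbb E_\omega(F_\pm-\bar F_\pm)^2$. Lemma 6.1 with $j=2$ applies to all three terms, using identical assignments for the first. The leading terms cancel, leaving $o(\bar Z^2)$.

Any two of the $d$ matchings share at most one edge in expectation. Fix $\varepsilon\in(0,1)$ and at most sixteen central laws. For large $L$, Markov's inequality shows that the following hold with probability at least $1-\eta$:
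$$\bar F_\pm\le M_\eta\bar Z,\qquad\#\{\text{duplicate edges}\}\le M_\eta,\qquad\mathbb E_\omega(F_\pm-\bar F_\pm)^2\le\varepsilon^2\bar Z^2\tag{6.5}$$
for each of these laws $\omega$. The constant $M_\eta$ does not depend on $\varepsilon$, $K$ or $L$.

Now fix $H$ and $\sigma$. Each connecting edge joins terminals carrying factors $x_a$ and $x_b$. Give it the law proportional to $x_a(s)B_{st}x_b(t)$, independently of all other connecting edges. Call the joint law $\omega_\sigma$.

The normalizing constants along an edge of $H$ multiply to $1$ if its phases differ. Otherwise they multiply to $e^{-J}$, where
$$J=-k\log\big[(x_+^{\mathsf T}Bx_+)(x_-^{\mathsf T}Bx_-)\big]\asymp k\delta^{\nu-1}$$
by Lemma 5.2(c). The sector weight in the multigraph is therefore exactly
$$e^{-JU_H(\sigma)}\,\mathbb E_{\omega_\sigma}\prod_{v\in V(H)}F_{\sigma_v}(\mathbf s_v).\tag{6.6}$$

The marginal of $\omega_\sigma$ on one gadget is central. It is determined by the phases of that gadget and its three neighbors. These are the sixteen laws to use in (6.5).

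Under (6.5), the first inequality in (P4) bounds the expectation in (6.6) by $((M_\eta+1)\bar Z)^m$.

If (6.4) also holds, then $\bar F_\pm\ge c\bar Z/M_\eta$. Choose $\varepsilon$ small enough that Chebyshev's inequality gives
$$\omega_\sigma\big(F_{\sigma_v}(\mathbf s_v)\ge\bar F_{\sigma_v}/2\big)\ge9/10$$
for every $v$. Since $F_\pm\ge0$, the local lemma in (P4) bounds the expectation in (6.6) below by $(3c\bar Z/(8M_\eta))^m$.

Finally, return to the original $B,w$ and delete the at most $M_\eta m$ duplicates. Feasibility is unchanged, and every positive configuration weight changes by a factor $e^{O(M_\eta m)}$. This proves (2.1) with $A=\log\bar Z$. ∎

*Proof of Proposition 2.4.* For $k=0$, the quantities $\bar F_\pm$ are the two phase weights. On the band $|\rho|\le\phi/2$, we have $Q_1\ge\delta\phi^2/4\ge c\delta^\nu$. By (6.3) and the bound on distant types, the band has expected weight at most $C\bar Ze^{-cN\delta^\nu}$.

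Take $\eta=p_0/3$. By Markov's inequality, this bound holds with a larger $C$, together with (6.4) and (6.5), with positive probability. Both phase weights are then comparable to $\bar Z$. Deleting boundedly many duplicates changes probabilities by bounded factors. ∎

## 7. The order of a transition

*Proof of Proposition 2.5.*

*Two spins.* Suppose $a_b=1$. The nontrivial eigenvalue of $P$ is $-h(\hat y_b)=-1/b$.

On $b$-ary trees of depth $\ell\ge2$, all root log odds lie in a compact interval. By (4.1), their diameter $\Delta_\ell$ in potential satisfies $\Delta_{\ell+1}+c\Delta_{\ell+1}^3\le\Delta_\ell$. Hence $\Delta_\ell\to0$, and the system is a simple critical point.

By Lemma 4.3, the systems $\mathcal S_t$ with small $t<0$ satisfy $a_b-1\asymp|t|$. Applying (4.1) to a two-cycle shows that its amplitude is $O(\sqrt{a_b-1})$. Lemma 5.2(a) forces $r=2$.

*More spins.* Fix $q\ge3$. We first construct a symmetric law $w$ on $q$ real points, with moments $m_i$, such that
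$$\epsilon_j:=(2j+1)m_{2j}-(1-2j/D)\,m_{2j+2}$$
is zero for $0\le j\le q-2$ and positive for $q-1\le j\le D/2$.

Formally set $D=\infty$, and take the $q$-point Gauss–Hermite quadrature. Its moment $m_{2j}$ counts perfect matchings of $2j$ ordered points with at most $q-1$ arcs open at once [Fla80]. Deleting the arc at the first point gives
$$m_{2j+2}\le(2j+1)m_{2j}.$$
Equality holds for $j\le q-2$. The inequality is strict for $j\ge q-1$, because adding an enclosing arc can violate the restriction.

For large finite $D$, prescribe the moments up to order $2q-1$ by symmetry and the equations $\epsilon_j=0$ for $j\le q-2$. Their Hankel matrix remains positive definite, and their $q$-point quadrature converges to the Gauss–Hermite one. Each fixed strict inequality persists. All sufficiently large $j$ satisfy it automatically, since the support stays bounded.

Use these points as spins, and put $B_{st}=1-\theta st$ with $\theta=(1+\delta)/D$. For large $D$, all entries are positive. At the fixed point $w$, the eigenvalues of $P$ are $1,-\theta,0,\dots,0$.

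The recursion depends on each child only through its mean $u_i$. The parent's mean decreases with $u_i$, because its derivative is the covariance of the spin $s$ with the decreasing function $-\theta s/(1-\theta su_i)$. With all child means equal to $u$, the parent's mean is $-f(u)$, where
$$f(u)=\frac{\mathbb E_w[s(1+\theta su)^D]}{\mathbb E_w(1+\theta su)^D}.$$
At $\delta=0$,
$$(u-f(u))\,\mathbb E_w(1+su/D)^D=\sum_{j\le D/2}\binom D{2j}\frac{D\epsilon_j}{2j+1}\Big(\frac uD\Big)^{2j+1}.$$

Thus $f(u)<u$ for every feasible $u>0$. Monotonicity then gives uniform convergence of root marginals, so this is a simple critical point.

Also $u-f(u)\asymp u^{2q-1}$ for small $u>0$. Increasing $\delta$ adds $\delta u(1+O(u^2))$ to $f$. This creates a two-cycle of amplitude $\asymp\delta^{1/(2q-2)}$, and Lemma 5.2(a) gives $r=q$. ∎

For the three-spin example in the introduction, $\delta=5p-1$, and the same calculation gives
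$$f(u)-u=\frac{\delta u-4pu^5}{1+p(10u^2+5u^4)}.$$
Uniqueness therefore holds exactly for $p\le1/5$. Just above that value, the two-cycle has means $\pm(\delta/4p)^{1/4}$, so the order is $3$.

## 8. Further questions

**Algorithms at higher order.** Is $n\delta^{r/(r-1)}$ also an upper bound on the mixing exponent for suitably tree-like graphs when $r>2$?

**Several unstable directions.** The antiferromagnetic Potts model has a multiple critical eigenvalue and lies outside Definition 1.4. What is its near-critical scale?

**Explicit gadgets.** One good gadget serves all source graphs at a given distance. Can such a gadget be constructed deterministically in time polynomial in $1/\delta$?
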